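\documentclass[11pt,a4paper]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage[T1]{fontenc}
\usepackage{lmodern,amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\theoremstyle{definition}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{hyp}[thm]{Hypothesis}
\newtheorem{dfn}[thm]{Definition}
\newtheorem{rem}[thm]{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\cF}{\mathcal F}
\newcommand{\cL}{\mathcal L}
\newcommand{\cP}{\mathcal P}
\newcommand{\cR}{\mathcal R}
\newcommand{\cZ}{\mathcal Z}
\newcommand{\bp}{\mathbf p}
\newcommand{\eps}{\varepsilon}
\newcommand{\one}{\mathbf 1}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\supp}{supp}

\title{A chain rule for Lipschitz viscosity solutions and a verification theorem for zero-sum stochastic differential games with controlled drift}
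\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider zero-sum stochastic differential games in which the players control the drift. The diffusion coefficient is locally Lipschitz in space, measurable in time and possibly degenerate, and the drift need not lie in its range. We prove a verification theorem that requires no differentiability of the solution of the Bellman--Isaacs equation. It is enough to have a viscosity solution that is locally Lipschitz in space, with a polynomially growing constant. Assume Isaacs' condition, and that the Hamiltonian is continuous in space, integrable in time and admits Borel selectors. If the closed-loop equations have weak solutions, then one pair of Borel feedback controls is a saddle point from every initial position. For data that are Lipschitz in space and continuous in the controls, the only remaining assumptions are Isaacs' condition and weak solvability. The proof rests on an exact It\^o formula for Lipschitz viscosity solutions. In it the gradient is replaced by a single Borel field, which serves all It\^o processes with the given diffusion coefficient and a pathwise bounded drift.
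\end{abstract}

\section{Introduction and problem formulation}

A verification theorem produces optimal feedback controls by inserting the gradient of a solution of the Bellman--Isaacs equation into the optimizers of the Hamiltonian. When the noise is degenerate, that gradient may fail to exist exactly where the state spends its time. Our purpose is to show that the method works nevertheless.

Fix $T\in\,]0,\infty[$, compact sets $U_1,U_2\subset\R^k$ and Borel maps
\[
(f,l):[0,T]\times\R^d\times U_1\times U_2\to\R^d\times\R,\qquad
\sigma:[0,T]\times\R^d\to\R^{d\times m},\qquad g:\R^d\to\R .
\]
A \emph{play} from $(t,x)$ consists of a stochastic basis satisfying the usual conditions, an $m$-dimensional Brownian motion $W$, progressively measurable $U_i$-valued processes $u_i$, and a continuous adapted solution of
\begin{equation}\label{state}
dy(s)=f(s,y(s),u_1(s),u_2(s))\,ds+\sigma(s,y(s))\,dW_s,\qquad y(t)=x .
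\end{equation}
Its \emph{payoff} is $\E\tilde J$, where
\begin{equation}\label{payoff}
\tilde J=\int_t^T l(s,y(s),u_1(s),u_2(s))\,ds+g(y(T)),
\end{equation}
provided the integral and the expectation exist in $[-\infty,\infty]$. Player 1 maximizes and Player 2 minimizes.

Let $\cZ_i$ be the set of \emph{feedback controls} of Player $i$, that is, of Borel maps $z_i:[0,T]\times\R^d\to U_i$. A play \emph{follows} $z_i$ if $u_i(s)=z_i(s,y(s))$. We denote by $J^+(t,x;z_1,z_2)$ the supremum of the payoffs of the plays from $(t,x)$ that follow both $z_1$ and $z_2$, an undefined payoff counting as $+\infty$. The infimum, with undefined payoffs counting as $-\infty$, is $J^-(t,x;z_1,z_2)$.

\begin{dfn}\label{d:value}
The \textbf{upper} and \textbf{lower values} are
\[
V^+(t,x)=\inf_{z_2\in\cZ_2}\sup_{z_1\in\cZ_1}J^+(t,x;z_1,z_2),\qquad
V^-(t,x)=\sup_{z_1\in\cZ_1}\inf_{z_2\in\cZ_2}J^-(t,x;z_1,z_2).
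\]
A pair $(z_1^\star,z_2^\star)$ is a \textbf{saddle point} at $(t,x)$ if some play from $(t,x)$ follows it and, for some $c\in\R$,
\[
J^+(t,x;z_1,z_2^\star)\le c\le J^-(t,x;z_1^\star,z_2)\qquad\text{for all }z_1\in\cZ_1,\ z_2\in\cZ_2 .
\]
\end{dfn}

When all closed-loop equations are well posed, these are the notions used by Ciccarella and Russo \cite{CR}. Put
\begin{gather*}
H_{CV}(s,x,p,u_1,u_2)=p\cdot f(s,x,u_1,u_2)+l(s,x,u_1,u_2),\\
H^+=\inf_{u_2}\sup_{u_1}H_{CV},\qquad H^-=\sup_{u_1}\inf_{u_2}H_{CV},\qquad
\cL=\partial_s+\tfrac12\mathrm{Tr}\,[\sigma\sigma^\top\partial_{xx}] .
\end{gather*}
The upper and lower \emph{Bellman--Isaacs (BI) equations} are
\begin{equation}\label{BI}
\cL v+H^\pm(s,x,\partial_xv)=0,\qquad v(T,\cdot)=g,
\end{equation}
and \emph{Isaacs' condition} is the equality $H^+=H^-$.

Earlier work on optimal feedbacks can be divided into three groups.

The first group uses a differentiable solution. Friedman \cite{Fr} treats classical solutions. Gozzi and Russo \cite{GR} lower the regularity to $C^{0,1}$ for control problems. The result closest to ours is the verification theorem in Section 3.3 of \cite{CR}, which is based on the chain rule of \cite{CR1}. Besides Isaacs' condition and the existence of Borel selectors, it assumes the following.
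\begin{itemize}
\item[(a)] Equation \eqref{BI} has a quasi-strong solution $v$ of class $C^{0,1}$ whose gradient has polynomial growth.
\item[(b)] Either the gradients of the approximating sequence converge locally uniformly, or $f=\sigma\sigma^\top f_0$ with $\sigma^\top f_0$ bounded.
\item[(c)] Every pair of Borel feedbacks gives a unique strong solution, along which $l$ is integrable in time.
\end{itemize}

The second group lets the controls act only through the noise. Girsanov's theorem and backward SDEs then give saddle points \cite{HL} and a generalized gradient in the directions of $\sigma$ \cite{FT}. For control problems, Federico, Ferrari and Rosestolato \cite{FFR} show that semiconvex supersolutions are differentiable in these directions. None of this gives information on the other directions.

The third group works with viscosity solutions. It identifies the value when a strategy plays against a control \cite{FS,BL}, and it produces nearly optimal feedbacks that are sampled on a time grid \cite{CLS,Si}. For one player there are verification theorems in terms of superdifferentials along a given trajectory \cite{GSZ} and, without noise, feedbacks built from Dini derivatives \cite{Be}. We know of no result that gives exact Markov saddle points from a merely Lipschitz solution when the controls act outside the range of $\sigma$.

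Theorem \ref{t:main} is such a result. It replaces (a) by the existence of a locally Lipschitz viscosity solution with the same growth. It removes (b), and it replaces (c) by weak existence. The Hamiltonian is assumed continuous in $x$, as in the introduction of \cite{CR}, and no continuity in time is needed. If the data are Lipschitz in $x$ and continuous in the controls, the required solution always exists. For such data, \emph{Isaacs' condition and weak solvability of the closed-loop equations imply that a saddle point exists}; see Corollary \ref{c:lip}. In contrast, (a) already fails for $dy=y(u_1+u_2)\,ds+y\,dW$ with $U_i=[-1,1]$, $l=0$ and $g=|x|$, where $v=|x|$.

The main new tool is Theorem \ref{t:chain}. It associates with a Lipschitz viscosity solution $v$ of $\cL v+H(s,x,\partial_xv)=0$ a Borel field $\bp$ such that
\[
dv(s,X_s)=\bp(s,X_s)\cdot dX_s-H(s,X_s,\bp(s,X_s))\,ds
\]
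for every It\^o process $X$ with diffusion coefficient $\sigma(s,X_s)$ and pathwise bounded drift. It matters that $\bp$ does not depend on $X$, because a player must fix a feedback without knowing the drift chosen by the opponent. Derivatives of a Lipschitz function that serve all deterministic curves at once appear in the work of Alberti, Cs\"ornyei and Preiss \cite{ACP} and of Maleva and Preiss \cite{MP}. Here there is noise, and the field must also fit the nonlinear equation. Our proof borrows from Alberti and Marchese \cite{AM} the idea that a measure swept by curves in several directions forces differentiability along their span.

Three restrictions should be kept in mind. The diffusion is not controlled. The field $\bp$ comes from a minimax argument and is not explicit. Finally, solvability of the closed-loop equations is an assumption, and it cannot simply be dropped (Remark \ref{r:ex}).

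Section \ref{s2} proves the chain rule. Section \ref{s3} derives the fundamental lemma and the verification theorem, and gives a well-posed class of games to which Girsanov's theorem does not apply. Section \ref{s4} treats stochastic control.

\section{Preliminaries and stochastic calculus}\label{s2}

\subsection{Preliminaries}

We write $B_R$ for the open ball of radius $R$ centred at $0$. This section concerns the equation
\begin{equation}\label{pde}
\cL v+H(s,x,\partial_xv)=0\qquad\text{in }]0,T[\times\R^d,
\end{equation}
under the following standing assumption.

\begin{hyp}\label{h:pde}
\begin{enumerate}
\item $\sigma$ is Borel, locally bounded, and locally Lipschitz in $x$ uniformly in $s$.
\item $H$ is Borel and continuous in $(x,p)$ for each $s$, and $\int_0^T\sup_{|x|,|p|\le R}|H(s,x,p)|\,ds<\infty$ for every $R$.
\end{enumerate}
\end{hyp}

Let $\mathrm{Lip}_{loc}$ be the set of continuous functions on $[0,T]\times\R^d$ that are locally Lipschitz in $x$, uniformly in $s$. For $v\in\mathrm{Lip}_{loc}$ we use the following version of Clarke's gradient:
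\[
\partial v(s,x)=\bigcap_{\delta>0}\overline{\mathrm{conv}}\,\big\{\partial_xv(r,y):\ |r-s|+|y-x|<\delta,\ \partial_xv(r,y)\text{ exists}\big\}.
\]
This set-valued map is locally bounded, has a closed graph, and has nonempty compact convex values. The set $\partial v(s,x)$ contains the gradient of any $C^1$ function touching $v(s,\cdot)$ at $x$ from one side. It reduces to $\{\partial_xv\}$ on any open set where $v$ is of class $C^{0,1}$.

For measurable selections and dense sequences of selections we refer to \cite{CV}. For processes, ``a.e.'' refers to $ds\otimes\PP$.

\subsection{Concept of PDE solution}

Since the coefficients are only measurable in time, we use test functions in the manner of Ishii \cite{Is} and Lions and Perthame \cite{LP}. A \emph{test function} near $(s_0,x_0)$ has the form $\phi(s,x)=\varphi(s,x)+\int_{s_0}^sb(r)\,dr$, with $\varphi\in C^{1,2}$ and $b\in L^1$.

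\begin{dfn}\label{d:visc}
A continuous function $v$ is a \emph{supersolution} of \eqref{pde} if there are no $(s_0,x_0)\in\,]0,T[\times\R^d$, $\eta>0$ and test function $\phi$ such that $v-\phi$ has a strict local minimum at $(s_0,x_0)$ and
\begin{equation}\label{test}
\cL\phi+H(s,x,\partial_x\phi)\ge\eta\qquad\text{for a.e. $s$ near $s_0$ and all $x$ near $x_0$.}
\end{equation}
It is a \emph{viscosity solution} if, in addition, $-v$ is a supersolution for the Hamiltonian $-H(s,x,-p)$.
\end{dfn}

A \emph{quasi-strong solution} of $\cL v=h$ in the sense of \cite{CR,CR1} is, in particular, a locally uniform limit of continuous functions $v_n$ with the following properties. Each $v_n$ is absolutely continuous in $s$ and $C^2$ in $x$, and $\partial_{xx}v_n$ is continuous in $x$ uniformly in $s$ on compact sets. For each $x$ one has $\cL v_n(s,x)=h_n(s,x)$ for a.e.\ $s$. Finally, $\sup_{|x|\le R}|h_n-h|\to0$ in $L^1(0,T)$ for every $R$.

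\begin{lem}\label{l:notions}
\begin{enumerate}
\item Let $v_n$ be viscosity solutions in the usual sense, for continuous coefficients $\sigma_n,H_n$. Suppose that $v_n\to v$ locally uniformly and that, for every $R$,
\[
\int_0^T\sup_{|x|,|p|\le R}\big(|\sigma_n\sigma_n^\top-\sigma\sigma^\top|+|H_n-H|\big)\,ds\to0 .
\]
Then $v$ is a viscosity solution of \eqref{pde}.
\item A quasi-strong solution of $\cL v=h$ is a viscosity solution for the Hamiltonian $-h(s,x)$.
\end{enumerate}
\end{lem}

\begin{proof}
By symmetry it suffices to check the supersolution property. Suppose that \eqref{test} holds on a closed cylinder $I\times B$, on which $v-\phi$ has a strict minimum at an interior point.

1. Let $\cL_n$ be the operator associated with $\sigma_n$. The continuous functions
\[
b_n(s)=\max_{x\in B}\big[\eta-\cL_n\varphi-H_n(s,x,\partial_x\varphi)\big]
\]
satisfy $(b_n-b)^+\to0$ in $L^1(I)$. Take continuous $b_n'\to b$ in $L^1(I)$ and set $\phi_n=\varphi+\int_{s_0}^s(b_n\vee b_n')\,dr$. Then $\phi_n\in C^{1,2}$, $\phi_n\to\phi$ uniformly, and $\cL_n\phi_n+H_n(s,x,\partial_x\phi_n)\ge\eta$. For large $n$ the function $v_n-\phi_n$ has an interior minimum, which is a contradiction.

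2. For large $n$, the function $\zeta=v_n-\phi-\int_{s_0}^s\sup_B|h_n-h|\,dr$ has an interior minimum at some $(s_n,x_n)$, and $\cL\zeta(s,x_n)\le-\eta$ for a.e.\ $s\in I$. The Hessian of $v_n$ is jointly continuous, being a locally uniform limit of second difference quotients. As $\partial_{xx}\zeta(s_n,x_n)\ge0$, we get $\partial_s\zeta(s,x_n)\le-\eta/2$ for a.e.\ $s$ near $s_n$. This contradicts minimality.
\end{proof}

\subsection{The It\^o chain rule formula}

A \emph{$\sigma$-process} on $[t,T]$ is a continuous adapted process, on any stochastic basis, of the form
\begin{equation}\label{X}
dX_s=F_s\,ds+\sigma(s,X_s)\,dW_s,
\end{equation}
where $F$ is progressively measurable with a.s.\ bounded paths. The initial value may be random.

\begin{thm}\label{t:chain}
Assume Hypothesis \ref{h:pde} and let $v\in\mathrm{Lip}_{loc}$ be a viscosity solution of \eqref{pde}. There is a Borel map $\bp:[0,T]\times\R^d\to\R^d$, with $\bp(s,x)\in\partial v(s,x)$ everywhere, such that every $\sigma$-process $X$ on every interval $[t,T]$ satisfies, a.s.\ for all $s\in[t,T]$,
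\begin{equation}\label{chain}
v(s,X_s)=v(t,X_t)+\int_t^s\bp(r,X_r)\cdot dX_r-\int_t^sH\big(r,X_r,\bp(r,X_r)\big)\,dr .
\end{equation}
\end{thm}

The proof has three parts. Section \ref{s:step} shows that $v(s,X_s)$ has an absolutely continuous drift. Section \ref{s:one} expresses this drift through a field that may depend on $X$. Section \ref{s:all} removes the dependence on $X$.

\subsection{A one-step inequality}\label{s:step}

We first localize. For an integer $j>2/T$ let $K_j=[1/j,T-1/j]\times\overline B_j$. Choose $\chi_j\in C_c^\infty(]0,T[\times B_{j+1})$ equal to $1$ near $K_j$, and set $w_j=\chi_jv$. Let $\sigma_j$ be the product of $\sigma$ with a smooth function of $x$ that equals $1$ on $B_{j+1}$ and $0$ outside $B_{j+2}$. A \emph{$j$-process} is a process of the form \eqref{X}, with $\sigma_j$ in place of $\sigma$ and with $|F|\le j$. After time $T$ we set $w_j$, $\sigma_j$ and $F$ equal to $0$.

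Until the end of Section \ref{s:one} we fix $j$ and write $K,\chi,w,\sigma$ for $K_j,\chi_j,w_j,\sigma_j$. Let $L$ be the Lipschitz constant of $w$ in $x$, and let $Y^{s,x}$ solve $dY_r=\sigma(r,Y_r)\,dW_r$, $Y_s=x$. It\^o's isometry and Gronwall's lemma give, for $\eps\le1$ and any $j$-process $X$,
\begin{gather}
\E|Y^{s,x}_{s+\eps}-x|^2\le C\eps,\qquad
\E|Y^{s,x+y}_{s+\eps}-Y^{s,x}_{s+\eps}-y|\le C\sqrt\eps\,|y|,\label{flow}\\
\E\Big[\Big|X_{s+\eps}-Y^{s,X_s}_{s+\eps}-\int_s^{s+\eps}F_r\,dr\Big|\ \Big|\ \cF_s\Big]\le C\eps^{3/2}.\label{flow2}
\end{gather}
Continuity of translations in $L^1$ has two consequences. First, by \eqref{flow2},
\begin{equation}\label{flow3}
\E\int_t^T|X_{s+\eps}-Y^{s,X_s}_{s+\eps}-\eps F_s|\,ds=o(\eps),
\end{equation}
and the same holds with $F_{s+\eps}$ in place of $F_s$. Second, if $\xi$ and $Z^n$ are uniformly bounded measurable processes and $\eps_n\to0$, then
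\begin{equation}\label{shift}
\E\int_t^T\xi_s\,(Z^n_{s+\eps_n}-Z^n_s)\,ds\to0 .
\end{equation}

For a nonempty compact convex set $\Gamma\subset\R^d\times\R$ put $G_\Gamma(p)=\min_{(e,c)\in\Gamma}(e\cdot p+c)$. The next lemma is the only place in the proof of Theorem \ref{t:chain} where Definition \ref{d:visc} is used. It is a stochastic counterpart of Subbotin's minimax inequalities \cite{Su}.

\begin{lem}\label{l:step}
Let $Q=I\times B$ be an open cylinder with closure in $]0,T[\times B_{j+1}$. Let $\tilde v$ be continuous, compactly supported, Lipschitz in $x$ uniformly in time, and equal to $v$ on $Q$. Let $\Pi$ be a bounded open set containing $\partial v(s,x)$ for all $(s,x)\in Q$, and put
\[
\beta(s)=\sup_{x\in B,\ p\in\Pi}\big(G_\Gamma(p)-H(s,x,p)\big).
\]
Then, uniformly for $(s,x)$ in compact subsets of $Q$,
\begin{equation}\label{step}
\tilde v(s,x)\ge\E\min_{(e,c)\in\Gamma}\big[\tilde v(s+\eps,Y^{s,x}_{s+\eps}+\eps e)+\eps c\big]-\int_s^{s+\eps}\beta(r)\,dr-o(\eps).
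\end{equation}
\end{lem}

\begin{proof}
Let $s_1=s+\eps$. Constants $C$ do not depend on $s,x,\eps$, or on the integer $n$ below. For $r\le s_1$ set
\[
\psi_0(r,y)=\min_{(e,c)\in\Gamma}\big[\tilde v(s_1,y+(s_1-r)e)+(s_1-r)c\big].
\]
This function is $C$-Lipschitz in $(r,y)$. Since $\Gamma$ is convex, $\psi_0(r,y)\le\psi_0(r+h,y+he)+hc$ for $(e,c)\in\Gamma$ and $0\le h\le s_1-r$. Mollify $\psi_0$ at scale $\eps^2$, using only earlier times. The resulting smooth function $\psi$ satisfies $|\psi-\psi_0|\le C\eps^2$, $|\partial_x\psi|\le C$ and
\begin{equation}\label{hl}
\partial_r\psi+e\cdot\partial_x\psi+c\ge0\qquad\text{for all }(e,c)\in\Gamma .
\end{equation}

Mollify $\sigma$ in space at scale $1/n$, and then in time at a sufficiently small scale. This gives a smooth $\hat\sigma$ with
\[
|\hat\sigma|+|\partial_x\hat\sigma|\le C,\qquad|\partial_{xx}\hat\sigma|\le Cn,\qquad
\int_s^{s_1}\|\hat\sigma(r)-\sigma(r)\|_\infty^2\,dr\le C\eps/n^2 .
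\]
Its flow $\hat Y$ satisfies, for $r\in[s,s_1]$,
\[
\E|\partial_y\hat Y^{r,y}_{s_1}-\mathrm{Id}|^2\le C\eps,\qquad
\E|\partial_{yy}\hat Y^{r,y}_{s_1}|\le Cn\sqrt\eps,\qquad
\E|\hat Y^{r,y}_{s_1}-Y^{r,y}_{s_1}|\le C/n .
\]
Choose $n\ge\eps^{-2}$ with $n\sqrt\eps\ge\|\partial_{xx}\psi\|_\infty$, and let $\varphi(r,y)=\E\,\psi(r,\hat Y^{r,y}_{s_1})$. Then $\varphi\in C^{1,2}$, and Kolmogorov's backward equation and the bounds on the flow give
\begin{gather*}
\partial_r\varphi+\tfrac12\mathrm{Tr}\,[\hat\sigma\hat\sigma^\top\partial_{xx}\varphi]=\E\,(\partial_r\psi)(r,\hat Y^{r,y}_{s_1}),\\
|\partial_x\varphi-\E\,(\partial_x\psi)(r,\hat Y^{r,y}_{s_1})|\le C\sqrt\eps,\qquad|\partial_{xx}\varphi|\le Cn\sqrt\eps .
\end{gather*}
Taking expectations in \eqref{hl} we obtain
\[
\cL\varphi+G_\Gamma(\partial_x\varphi)\ge-\zeta(r),\qquad
\zeta(r)=C\sqrt\eps\,\big(1+n\|\hat\sigma(r)-\sigma(r)\|_\infty\big),\qquad\int_s^{s_1}\zeta\,dr\le C\eps^{3/2}.
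\]

Fix $\rho>0$, depending on the compact set, so that $[s,s_1]\times(x+\overline B_\rho)\subset Q$ for small $\eps$. The number
$\alpha=\sup_{[s,s_1]\times\R^d}|\varphi-\tilde v|+\int_s^{s_1}|\beta|\,dr$ tends to $0$ with $\eps$, uniformly in $s$. For a large enough constant $C_1$, the test function
\[
\phi(r,y)=\varphi(r,y)-\alpha\frac{|y-x|^2}{\rho^2}-C_1\eps^2-\int_r^{s_1}(\beta+\zeta+C_1\alpha+\eps)\,dr'
\]
satisfies $\cL\phi+G_\Gamma(\partial_x\phi)\ge\beta+\eps$ on this cylinder. Also $\phi\le\tilde v$ when $r=s_1$ or $|y-x|=\rho$.

Suppose that $\tilde v(s,x)<\phi(s,x)$. For small $\delta>0$, the function $\tilde v-\phi+\delta/(r-s)$ then has a negative minimum at an interior point $(r_0,y_0)$. Put
\[
\phi_1=\phi-\frac\delta{r-s}-(r-r_0)^2-|y-y_0|^4 .
\]
Then $v-\phi_1$ has a strict minimum at $(r_0,y_0)$, so $\partial_x\phi_1\in\Pi$ near this point. Near it we therefore have
\[
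\cL\phi_1+H(r,y,\partial_x\phi_1)\ge\cL\phi_1+G_\Gamma(\partial_x\phi_1)-\beta\ge\eps/2,
\]
contrary to Definition \ref{d:visc}. Hence $\tilde v(s,x)\ge\phi(s,x)$. Since $\varphi(s,x)\ge\E\,\psi_0(s,Y^{s,x}_{s_1})-C\eps^2$, this is \eqref{step}.
\end{proof}

\begin{lem}\label{l:drift}
There is $\kappa\in L^1(0,T)$ with the following property. For every $j$-process $X$ there is a progressively measurable process $A$, with $|A_s|\le\kappa(s)$, such that $w(s,X_s)-\int_t^sA_r\,dr$ is a martingale.
\end{lem}

\begin{proof}
Take $Q\supset\supp\chi$ and $\Gamma=\{0\}$, and apply Lemma \ref{l:step} to $v$ and to $-v$. For some integrable $\kappa$ and all small $\eps$ we get
\[
|\E\,\tilde v(s+\eps,Y^{s,x}_{s+\eps})-\tilde v(s,x)|\le\int_s^{s+\eps}\kappa\,dr\qquad\text{on }\supp\chi .
\]
Write $Y=Y^{s,x}_{s+\eps}$ and $\Delta\chi=\chi(s+\eps,Y)-\chi(s,x)$. Since $w=\chi\tilde v$,
\[
\begin{split}
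w(s+\eps,Y)-w(s,x)={}&\chi(s,x)\,[\tilde v(s+\eps,Y)-\tilde v(s,x)]\\
&+\Delta\chi\;\tilde v(s+\eps,x)+\Delta\chi\,[\tilde v(s+\eps,Y)-\tilde v(s+\eps,x)].
\end{split}
\]
The last two terms have expectation $O(\eps)$, uniformly in $(s,x)$, by It\^o's formula and \eqref{flow}. Using \eqref{flow2} and adding a constant to $\kappa$, we obtain
\[
\big|\E[w(s+\eps,X_{s+\eps})\mid\cF_s]-w(s,X_s)\big|\le\int_s^{s+\eps}\kappa\,dr .
\]
Thus $w(s,X_s)+\int_t^s\kappa\,dr$ is a bounded continuous submartingale and $w(s,X_s)-\int_t^s\kappa\,dr$ is a supermartingale. The claim follows from the uniqueness of the Doob--Meyer decomposition.
\end{proof}

\subsection{The drift along one process}\label{s:one}

Fix a $j$-process $X$ on $[t,T]$, and let $A$ be given by Lemma \ref{l:drift}. Let $\mu$ be the image of $ds\otimes\PP$ under $(s,X_s)$. Let $S(s,x)\subset\R^d\times\R$ be the support of the conditional law of $(F_s,A_s)$ given $(s,X_s)=(s,x)$, and set
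\[
\tau(s,x)=\mathrm{span}\,\{F-F':\ (F,A),(F',A')\in S(s,x)\}.
\]
We shall show that $w$ has a derivative along $\tau$, on a suitable sequence of scales. For $\lambda\in[0,1]$ and $y\in\R^d$ put
\[
\Theta_\eps(s,x;\lambda,y)=\frac1\eps\Big(\E\,w(s+\lambda\eps,Y^{s,x}_{s+\lambda\eps}+\eps y)-w(s,x)\Big).
\]
This function is $L$-Lipschitz in $y$ and, by \eqref{flow}, $C/\eps$-Lipschitz in $x$. By the Markov property of $Y$, \eqref{flow3} and Lemma \ref{l:drift}, we have $\Theta_\eps(s,X_s;\lambda,\lambda F_s)\to\lambda A_s$ in $L^1(ds\otimes\PP)$. Choose $\eps_n\to0$ so that the convergence holds a.e.\ for all rational $\lambda$, and write $\Theta_n=\Theta_{\eps_n}$. The Lipschitz bound in $y$ extends the convergence to the whole support. So for $\mu$-a.e.\ $(s,x)$,
\begin{equation}\label{theta}
\Theta_n(s,x;\lambda,\lambda F)\to\lambda A\qquad\text{for all }(F,A)\in S(s,x),\ \lambda\in\mathbb Q\cap[0,1].
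\end{equation}

The following lemma lets us move the base point in \eqref{theta} along $\tau$.

\begin{lem}\label{l:inv}
Let $k_n:[0,\infty[\times\R^d\to[0,1]$ be Borel and $C/\eps_n$-Lipschitz in $x$. Suppose that $k_n\to0$ $\mu$-a.e.\ on a Borel set $\Sigma$. If $e$ is a Borel field with $e(s,x)\in\tau(s,x)$, then $k_n(s,x+\eps_ne(s,x))\to0$ in $\mu$-measure on $\Sigma$.
\end{lem}

\begin{proof}
It suffices to find, in any subsequence, a further subsequence along which this holds. The functions
\[
\Xi_n(s,x;\lambda,y)=\E\,k_n(s+\lambda\eps_n,Y^{s,x}_{s+\lambda\eps_n}+\eps_ny)
\]
take values in $[0,1]$ and are $C$-Lipschitz in $y$. We may assume that they converge weakly-$*$ in $L^\infty(\mu)$ for all rational $(\lambda,y)$. The limits have versions $\Xi(s,x;\lambda,y)$ that are $C$-Lipschitz in $y$, and hence are defined for all $y$. For every measurable process $y_s$ and every bounded measurable process $\xi_s$,
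\begin{equation}\label{weak}
\E\int_t^T\xi_s\,\Xi_n(s,X_s;\lambda,y_s)\,ds\to\E\int_t^T\xi_s\,\Xi(s,X_s;\lambda,y_s)\,ds .
\end{equation}
Indeed, when $y_s$ takes finitely many rational values this follows by conditioning on $(s,X_s)$. The general case follows by approximation.

Let $\xi$ be bounded and progressively measurable, and let $\lambda,y$ be rational. By the Markov property and \eqref{flow3}, and then by \eqref{shift},
\begin{align*}
\E\int_t^T\xi_s\,\Xi_n(s,X_s;\lambda,y+\lambda F_s)\,ds
&=\E\int_t^T\xi_s\,k_n(s+\lambda\eps_n,X_{s+\lambda\eps_n}+\eps_ny)\,ds+o(1)\\
&=\E\int_t^T\xi_s\,\Xi_n(s,X_s;0,y)\,ds+o(1).
\end{align*}
Hence $\Xi(s,X_s;\lambda,y+\lambda F_s)=\Xi(s,X_s;0,y)$ a.e. By continuity in $y$, for $\mu$-a.e.\ $(s,x)$ we have
\[
\Xi(s,x;0,y-\lambda F)=\Xi(s,x;\lambda,y)\qquad\text{for all }y\in\R^d,\ (F,A)\in S(s,x),\ \lambda\in\mathbb Q\cap[0,1].
\]
The right-hand side does not depend on $F$. So every vector $\lambda(F-F')$ is a period of $\Xi(s,x;0,\cdot)$. The periods form a closed group, which therefore contains $\tau(s,x)$.

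By assumption $\Xi(s,x;0,0)=0$ a.e.\ on $\Sigma$, and thus $\Xi(s,x;0,e(s,x))=0$ a.e.\ on $\Sigma$. We conclude by \eqref{weak} with $\lambda=0$, $y_s=e(s,X_s)$ and $\xi_s=\one_\Sigma(s,X_s)$.
\end{proof}

Let $D_n(s,x;y)=\big(w(s,x+\eps_ny)-w(s,x)\big)/\eps_n$.

\begin{lem}\label{l:diff}
After passing to a subsequence, the following holds for $\mu$-a.e.\ $(s,x)$. The functions $D_n(s,x;\cdot)$ converge, uniformly on bounded subsets of $\tau(s,x)$, to a linear form $\ell_{s,x}$ on $\tau(s,x)$, and
\begin{equation}\label{ell}
\ell_{s,x}(F-F')=A-A'\qquad\text{for all }(F,A),(F',A')\in S(s,x).
\end{equation}
\end{lem}

\begin{proof}
In this proof $(F,A)$ and $(F',A')$ are Borel selections of $S$, and $e$ is a Borel selection of $\tau$. All are evaluated at $(s,x)$. Fix $\lambda\in\mathbb Q\cap[0,1]$.

Given $\delta>0$ and a rational point $(\bar F,\bar A)$, apply Lemma \ref{l:inv} to
\[
k_n=1\wedge\big(|\Theta_n(\,\cdot\,;\lambda,\lambda\bar F)-\lambda\bar A|-(L+1)\delta\big)^+,\qquad
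\Sigma=\{|(F,A)-(\bar F,\bar A)|<\delta\}.
\]
Its hypothesis holds by \eqref{theta}. It shows that on $\Sigma$ the quantity $|\Theta_n(s,x+\eps_ne;\lambda,\lambda F)-\lambda A|$ is at most $2(L+1)\delta$ plus a term tending to $0$ in measure. For each $\delta$, countably many such sets $\Sigma$ cover the space. Therefore
\[
\Theta_n(s,x+\eps_ne;\lambda,\lambda F)\to\lambda A\qquad\text{in $\mu$-measure.}
\]
By \eqref{flow}, the left-hand side differs from $\Theta_n(s,x;\lambda,e+\lambda F)-D_n(s,x;e)$ by at most $C\sqrt{\eps_n}\,|e|$. So
\begin{equation}\label{meet}
\Theta_n(s,x;\lambda,e+\lambda F)-D_n(s,x;e)\to\lambda A\qquad\text{in $\mu$-measure.}
\end{equation}
Now write \eqref{meet} for $(F',A')$ and $e'=e+\lambda(F-F')$. Since $e'+\lambda F'=e+\lambda F$, the terms $\Theta_n$ cancel on subtraction, and
\[
D_n\big(s,x;e+\lambda(F-F')\big)-D_n(s,x;e)\to\lambda(A-A')\qquad\text{in $\mu$-measure.}
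\]
Let $(F^i,A^i)_{i\ge0}$ be Borel selections that are dense in $S$ at each point. Starting from $e=0$ and iterating, we find
\[
D_n\Big(s,x;\sum_i\lambda_i(F^i-F^0)\Big)\to\sum_i\lambda_i(A^i-A^0)
\]
in measure, for each finite family of rational numbers $\lambda_i$. Along a subsequence, all these limits hold $\mu$-a.e. The lemma follows because $D_n$ is $L$-Lipschitz in $y$.
\end{proof}

We now use the equation to choose the components of the gradient transversal to $\tau$.

\begin{prop}\label{p:one}
There is a Borel map $q:K\to\R^d$, with $q(s,x)\in\partial v(s,x)$, such that
\[
A_s=q(s,X_s)\cdot F_s-H\big(s,X_s,q(s,X_s)\big)\qquad\text{a.e. on }\{(s,X_s)\in K\}.
\]
\end{prop}

\begin{proof}
Take $Q,\Pi,\Gamma$ as in Lemma \ref{l:step}, with $Q\subset\{\chi=1\}$ and $\tilde v=w$. The processes
\[
Z^n_s(\Gamma)=\min_{(e,c)\in\Gamma}\big[D_n(s,X_s;e-F_s)+c\big]
\]
are uniformly bounded. Let $\xi\ge0$ be bounded and progressively measurable, and zero unless $(s,X_s)$ lies in a given compact subset of $Q$. Write \eqref{step} at $x=X_s$ with $\eps=\eps_n$, multiply by $\xi_s/\eps_n$ and integrate.

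By \eqref{flow3} we may replace $Y^{s,X_s}_{s+\eps_n}$ by $X_{s+\eps_n}-\eps_nF_{s+\eps_n}$, at a cost $o(1)$. The minimum in \eqref{step} then becomes $w(s+\eps_n,X_{s+\eps_n})+\eps_nZ^n_{s+\eps_n}(\Gamma)$. Lemma \ref{l:drift} and \eqref{shift} give
\[
\E\int_t^T\xi_s\big(A_s+Z^n_s(\Gamma)-\beta(s)\big)\,ds\le o(1).
\]
By Fatou's lemma,
\begin{equation}\label{ineq}
A_s+\liminf_nZ^n_s(\Gamma)\le\beta(s)\qquad\text{a.e. on }\{(s,X_s)\in Q\}.
\end{equation}

Let $Q$ range over rational cylinders, $\Pi$ over finite unions of rational balls, and $\Gamma$ over polytopes with rational vertices. Fix $(s,\omega)$ with $(s,X_s)\in K$, outside the countably many null sets of \eqref{ineq}. Write $x,F,A$ for the values of $X_s,F_s,A_s$. We may also assume that $(F,A)\in S(s,x)$ and that Lemma \ref{l:diff} holds at $(s,x)$; write $\tau$ and $\ell$ for $\tau(s,x)$ and $\ell_{s,x}$.

Both sides of \eqref{ineq} are Lipschitz in $\Gamma$ for the Hausdorff distance, so the inequality holds at $(s,\omega)$ for every compact convex $\Gamma$. Since $\partial v$ is upper semicontinuous, we can shrink $\Pi$ to $\partial v(s,x)$ and $Q$ to $(s,x)$. By continuity of $H(s,\cdot,\cdot)$,
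\[
A+\liminf_nZ^n_s(\Gamma)\le\max_{p\in\partial v(s,x)}\big(G_\Gamma(p)-H(s,x,p)\big).
\]
Choose $\Gamma=\{(F+y,-\ell(y)):\ y\in\tau,\ |y|\le R\}$. Then $Z^n_s(\Gamma)\to0$ by Lemma \ref{l:diff}. Moreover $G_\Gamma(p)=p\cdot F-R\,\|p|_\tau-\ell\|$, where $p|_\tau$ is the form $y\mapsto p\cdot y$ on $\tau$. Letting $R\to\infty$ and using compactness, we find $p^+\in\partial v(s,x)$ with
\[
p^+|_\tau=\ell,\qquad A\le p^+\cdot F-H(s,x,p^+).
\]
The same argument for $-v$ gives, outside another null set, $p^-\in\partial v(s,x)$ with $p^-|_\tau=\ell$ and the opposite inequality. Some point $p$ of the segment $[p^-,p^+]$ therefore satisfies $A=p\cdot F-H(s,x,p)$. As $p|_\tau=\ell$, \eqref{ell} shows that
\[
A'=p\cdot F'-H(s,x,p)\qquad\text{for all }(F',A')\in S(s,x).
\]
This last condition involves only $(s,x,p)$. Together with $p\in\partial v(s,x)$, it defines a Borel set whose sections are compact, and nonempty for $\mu$-a.e.\ $(s,x)\in K$. We take for $q$ a Borel selection of it, completed on the remaining null set by any Borel selection of $\partial v$.
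\end{proof}

\subsection{One field for all processes}\label{s:all}

The occupation measures of different processes may be mutually singular, and there are uncountably many of them. We combine the fields of Proposition \ref{p:one} by a minimax argument, in the spirit of Rainwater's lemma as used in \cite{AM}.

\begin{proof}[Proof of Theorem \ref{t:chain}]
From now on $\sigma$ is again the original coefficient. Let $\Lambda(s,x)$ be a continuous bound for the elements of $\partial v(s,x)$, and let $\mathcal C$ be the set of continuous fields $q$ on $[0,T]\times\R^d$ with $|q|\le\Lambda$. Define the residual
\[
\cR(s,x,p;F,A)=1\wedge\Big(\frac{|A-p\cdot F+H(s,x,p)|}{1+|p|}+\dist\big((s,x,p),\mathrm{graph}\,\partial v\big)\Big).
\]
It is continuous in $(x,p,F,A)$ and $1$-Lipschitz in $(F,A)$. For a continuous $\R^{d+1}$-valued path $\gamma$ and $s\le T-1/j$, put
\begin{gather*}
\Delta_h\gamma(s)=\frac{\gamma_{s+h}-\gamma_s}h,\qquad
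\osc_j(s,\gamma)=\sup_{0<h\le1/j}|\Delta_h\gamma(s)-\Delta_{1/j}\gamma(s)|,\\
\cR_j(s,x,p;\gamma)=\big[\cR(s,x,p;\Delta_{1/j}\gamma(s))-\osc_j(s,\gamma)\big]^+ .
\end{gather*}
Since $\osc_j$ is lower semicontinuous in $\gamma$ for uniform convergence, $\cR_j$ is upper semicontinuous in $(x,p,\gamma)$. If $\gamma$ is differentiable at $s$, then $\osc_j(s,\gamma)\to0$ as $j\to\infty$, and
\begin{equation}\label{RR}
\cR_j(s,x,p;\gamma)\le\cR(s,x,p;\dot\gamma_s)\le\cR_j(s,x,p;\gamma)+2\osc_j(s,\gamma).
\end{equation}

\emph{Step 1: a compact convex set of laws.} Fix $j$ and $a\in\{0,T/j,\dots,(j-1)T/j\}$. Let $\cP$ be the set of laws of $(X,W-W_a,\gamma)$, where $X$ is a $j$-process on $[a,T]$ with $|X_a|\le j+2+jT$, and
\[
\gamma_s=(\gamma^1_s,\gamma^2_s)=\int_a^s(F_r,A_r)\,dr .
\]
Apart from the initial conditions, these laws are characterized by three properties of the canonical process:
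\begin{itemize}
\item $\gamma^1$ is $j$-Lipschitz, and $|\gamma^2_{s'}-\gamma^2_s|\le\int_s^{s'}\kappa\,dr$ for $s\le s'$;
\item $w_j(s,X_s)-\gamma^2_s$ is a martingale;
\item $(X-\gamma^1,W)$ is a martingale with covariation
$\int_a^s\left(\begin{smallmatrix}\sigma_j\sigma_j^\top&\sigma_j\\ \sigma_j^\top&\mathrm{Id}\end{smallmatrix}\right)(r,X_r)\,dr$.
\end{itemize}
These properties are preserved by mixtures and imply tightness. They pass to weak limits because $w_j$ and $\sigma_j$ are bounded and continuous in $x$, and all moments are uniformly bounded. Hence $\cP$ is convex and compact.

\emph{Step 2: minimax.} For $q\in\mathcal C$ and $P\in\cP$ let
\[
\Phi_q(P)=\E_P\int_a^{a+T/j}\one_{K_j}(s,X_s)\,\cR_j\big(s,X_s,q(s,X_s);\gamma\big)\,ds .
\]
By Fatou's lemma, the time integral is a bounded upper semicontinuous function of the path. So $\Phi_q$ is affine and upper semicontinuous on $\cP$.

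For each $P$, the field of Proposition \ref{p:one} has zero residual, and it is a $\mu$-a.e.\ limit on $K_j$ of elements of $\mathcal C$. By the first inequality in \eqref{RR}, $\inf_{q\in\mathcal C}\Phi_q(P)=0$.

Let $\delta=2^{-j}/j$. Finitely many open sets $\{\Phi_{q_i}<\delta\}$, $1\le i\le n$, cover $\cP$. The convex set $\{(\Phi_{q_i}(P))_{i\le n}:P\in\cP\}$ is then disjoint from $]\delta,\infty[^n$. Separating the two sets gives weights $\alpha_i\ge0$ with sum $1$ such that $\sum_i\alpha_i\Phi_{q_i}\le\delta$ on $\cP$. For $s\in[a,a+T/j[$, let $\nu^j_{s,x}$ be the probability measure that puts mass $\alpha_i$ at $q_i(s,x)$. Doing this for each $a$ defines a Borel kernel $\nu^j$ on $[0,T[\times\R^d$, which depends on no particular process.

\emph{Step 3: convergence along every process.} Let $X$ be a $\sigma$-process on $[t,T]$, with $0<t<T$. For large $j$, let $X^j$ be the $j$-process driven by the same $W$, with drift $F\one_{\{|F|\le j\}}$ and initial value $X_t\one_{\{|X_t|\le j\}}$. Let $A^j$ and $\gamma^j$ be the associated processes. Since $\sigma_j$ vanishes outside $B_{j+2}$, we have $|X^j|\le j+2+jT$. Step 2, applied to each $a\ge t$, gives
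\begin{equation}\label{BC}
\E\int_{t+T/j}^T\one_{K_j}(s,X^j_s)\int\cR_j(s,X^j_s,p;\gamma^j)\,\nu^j_{s,X^j_s}(dp)\,ds\le2^{-j}.
\end{equation}
Consider the stopping times
\[
\theta_j=\inf\Big\{s\ge t:\ |X_s|\ge j\ \text{ or }\int_t^s\one_{\{|F_r|>j\}}\,dr>0\Big\}\wedge(T-1/j).
\]
Almost surely $\theta_j=T-1/j$ for all large $j$. On $\{\theta_j>t\}$, pathwise uniqueness gives $X^j=X$ and $w_j(s,X^j_s)=v(s,X_s)$ up to time $\theta_j$. The $A^j$ therefore patch together into a process $A$ such that $v(s,X_s)-v(t,X_t)-\int_t^sA_r\,dr$ is a local martingale on $[t,T[$.

The bounds \eqref{BC} are summable, so their integrands tend to $0$ a.e. For a.e.\ $(s,\omega)$, the path $\int_t^\cdot(F,A)\,dr$ has derivative $(F_s,A_s)$ at $s$, and it equals $\gamma^j$ on $[s,s+1/j]$ for large $j$. The second inequality in \eqref{RR} now yields
\begin{equation}\label{conv}
\int\cR(s,X_s,p;F_s,A_s)\,\nu^j_{s,X_s}(dp)\to0\qquad\text{a.e.}
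\end{equation}

\emph{Step 4: choice of $\bp$.} Let
\[
\mathcal N(s,x)=\big\{p:\ \limsup_j\nu^j_{s,x}(p+B_r)>0\text{ for every }r>0\big\}.
\]
All the $\nu^j_{s,x}$ are carried by the closed ball of radius $\Lambda(s,x)$, so $\mathcal N(s,x)$ is compact and nonempty. A compact set $\Sigma$ meets $\mathcal N(s,x)$ if and only if $\limsup_j\nu^j_{s,x}(\Sigma+B_{1/n})>0$ for all $n$. Hence $\mathcal N$ is Borel measurable and has a Borel selection $\bp$.

If $\cR(s,X_s,\cdot\,;F_s,A_s)$ is positive at a point of $\mathcal N(s,X_s)$, it is bounded below on a ball around that point, and \eqref{conv} fails. Thus $\bp(s,X_s)\in\partial v(s,X_s)$ a.e., and
\begin{equation}\label{Aid}
A_s=\bp(s,X_s)\cdot F_s-H(s,X_s,\bp(s,X_s))\qquad\text{a.e.}
\end{equation}
At $s=T$, and on the Borel set where $\bp\notin\partial v$, we redefine $\bp$ as a Borel selection of $\partial v$. This does not affect \eqref{Aid} for any process.

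\emph{Step 5: the martingale part.} Let $N_s$ be the left-hand side of \eqref{chain} minus its right-hand side. By \eqref{Aid}, $N$ is a continuous local martingale on $[t,T[$. Since $\bp$ does not depend on the process, $N$ is also a local martingale under any equivalent measure for which $X$ is a $\sigma$-process.

First use the stochastic exponential of a coordinate $W^i$ as density. Then $X$ remains a $\sigma$-process, with the $i$-th column of $\sigma(s,X_s)$ added to its drift. Girsanov's theorem gives $\langle N,W^i\rangle=0$.

Next use the stochastic exponential of $N$, stopped at a time $\theta<T$ for which $\langle N\rangle_\theta$ is bounded. Because $\langle N,W\rangle=0$, the process $W$ remains a Brownian motion. So $N$ is still a local martingale, and $\langle N\rangle_\theta=0$.

Hence $N=0$ on $[t,T[$. The cases $s=T$ and $t=0$ of \eqref{chain} follow by continuity, since $\bp$ is locally bounded.
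\end{proof}

\section{Application to game theory}\label{s3}

\subsection{Basic setting}

\begin{hyp}\label{h:coef}
The maps $f,\sigma,l,g$ are Borel, $\sigma$ is locally Lipschitz in $x$ uniformly in $s$, and $|f(s,x,u_1,u_2)|+|\sigma(s,x)|\le C(1+|x|)$.
\end{hyp}

Under this hypothesis the state of every play is a $\sigma$-process, and $\sup_s|y(s)|$ has moments of all orders. The next assumption is used only where we say so.

\begin{hyp}\label{h:exist}
For every $(t,x)$ and every $(z_1,z_2)\in\cZ_1\times\cZ_2$, at least one play from $(t,x)$ follows $z_1$ and $z_2$.
\end{hyp}

Hypothesis \ref{h:exist} holds when $\sigma$ is Lipschitz and non-degenerate, by \cite{Ve}. By Girsanov's theorem it also holds when $f=b(s,x)+\sigma\vartheta$, with $b,\sigma$ Lipschitz in $x$ and $\vartheta$ bounded. Proposition \ref{p:ex} gives a case of a different kind.

\subsection{The fundamental lemma}

Let $H$ be $H^+$ or $H^-$.

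\begin{hyp}\label{h:v}
$H$ satisfies item 2 of Hypothesis \ref{h:pde}. The function $v$ is continuous on $[0,T]\times\R^d$, is a viscosity solution of \eqref{pde} with $v(T,\cdot)=g$, and satisfies, for some constants $C$ and $n$,
\[
|v(s,x)-v(s,x')|\le C(1+|x|+|x'|)^n\,|x-x'| .
\]
\end{hyp}

For such a $v$ we fix a field $\bp$ given by Theorem \ref{t:chain}. Along a play we write $\bp_r=\bp(r,y(r))$.

\begin{lem}\label{l:fund}
Assume Hypotheses \ref{h:coef} and \ref{h:v}. For every play from $(t,x)$,
\begin{equation}\label{fund}
\tilde J=v(t,x)+\int_t^T\Big(H_{CV}\big(r,y(r),\bp_r,u_1(r),u_2(r)\big)-H\big(r,y(r),\bp_r\big)\Big)dr+M_T,
\end{equation}
where $M_T$ is square integrable and centred. Almost surely, the integral in \eqref{fund} exists in $[-\infty,\infty]$ if and only if the one in \eqref{payoff} does.
\end{lem}

\begin{proof}
Theorem \ref{t:chain} gives
\[
g(y(T))=v(t,x)+\int_t^T\big(\bp_r\cdot f(r,y(r),u_1(r),u_2(r))-H(r,y(r),\bp_r)\big)\,dr+M_T,
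\]
with an absolutely convergent integral and $M_T=\int_t^T\bp_r\cdot\sigma(r,y(r))\,dW_r$. Since $\bp\in\partial v$ has polynomial growth, $M_T$ is square integrable and centred. It remains to add the running cost to both sides.
\end{proof}

\subsection{Verification theorem and value of the game}

We use the selection hypothesis of \cite{Fr,CR}.

\begin{hyp}\label{h:sel}
There are Borel maps $z_i^*:[0,T]\times\R^d\times\R^d\to U_i$ such that, for all $(s,x,p)$,
\begin{align*}
\sup_{u_1}H_{CV}(s,x,p,u_1,z_2^*(s,x,p))&=H^+(s,x,p),\\
\inf_{u_2}H_{CV}(s,x,p,z_1^*(s,x,p),u_2)&=H^-(s,x,p).
\end{align*}
\end{hyp}

By measurable selection, this holds whenever $f$ and $l$ are continuous in $(u_1,u_2)$; see Section 3.3 of \cite{CR}.

\begin{thm}\label{t:main}
Assume Isaacs' condition and Hypotheses \ref{h:coef}, \ref{h:v} and \ref{h:sel}. Define
\[
z_i^\star(s,x)=z_i^*\big(s,x,\bp(s,x)\big),\qquad i=1,2 .
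\]
The following statements hold for every $(t,x)\in[0,T]\times\R^d$.
\begin{enumerate}
\item Every play from $(t,x)$ that follows $z_1^\star$ has a well-defined payoff, which is at least $v(t,x)$. Every play that follows $z_2^\star$ has a well-defined payoff, which is at most $v(t,x)$. In both cases the opponent may use any progressively measurable control.
\item Every play from $(t,x)$ that follows both $z_1^\star$ and $z_2^\star$ has payoff $v(t,x)$.
\item Under Hypothesis \ref{h:exist}, $(z_1^\star,z_2^\star)$ is a saddle point at $(t,x)$.
\item Under Hypothesis \ref{h:exist}, $V^+(t,x)=V^-(t,x)=v(t,x)$. In particular, $v$ is then the only function satisfying Hypothesis \ref{h:v}.
\end{enumerate}
\end{thm}

\begin{proof}
If a play follows $z_1^\star$, the integrand in \eqref{fund} is nonnegative by Hypothesis \ref{h:sel}. So $\tilde J$ is defined and $\tilde J\ge v(t,x)+M_T$. Its expectation exists and is at least $v(t,x)$. If the play follows $z_2^\star$, the integrand is nonpositive and the inequalities are reversed. This proves items 1 and 2, and shows that
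\[
J^+(t,x;z_1,z_2^\star)\le v(t,x)\le J^-(t,x;z_1^\star,z_2)\qquad\text{for all }z_1,z_2 .
\]
Item 3 follows, and so does $V^+\le v\le V^-$. Under Hypothesis \ref{h:exist} we have $J^-\le J^+$, hence $V^-\le V^+$. This gives item 4.
\end{proof}

\begin{rem}\label{r:CR}
Let $v$ be a $C^{0,1}$ quasi-strong solution as in assumption (a) of the introduction, and suppose that $\tilde H(s,x)=H(s,x,\partial_xv(s,x))$ is continuous in $x$. Integrability of $\tilde H$ in time is part of the definition in \cite{CR}. By Lemma \ref{l:notions}, Theorem \ref{t:chain} applies with the Hamiltonian $\tilde H$, and $\bp=\partial_xv$ for $s<T$. So \eqref{chain} holds for $H$ too, and Lemma \ref{l:fund} and Theorem \ref{t:main} follow as above. This recovers the verification theorem of \cite{CR}, with the same feedbacks and without assumption (b).
\end{rem}

We next show that Hypothesis \ref{h:v} is automatic under the usual assumptions on the data.

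\begin{hyp}\label{h:lip}
The maps $f,\sigma,l,g$ are Borel, Lipschitz in $x$ and bounded at $x=0$, uniformly in the other variables. Moreover $f$ and $l$ are continuous in $(u_1,u_2)$.
\end{hyp}

\begin{prop}\label{p:lip}
Under Hypothesis \ref{h:lip}, there are functions $v^+$ and $v^-$ satisfying Hypothesis \ref{h:v} for $H^+$ and $H^-$ respectively.
\end{prop}

\begin{proof}
Item 2 of Hypothesis \ref{h:pde} is clear. We use the following result of Buckdahn and Li \cite{BL} (Sections 4 and 5 of the arXiv version). If the data are also continuous in $(s,u_1,u_2)$, each equation \eqref{BI} has a viscosity solution in the usual sense such that
\[
|v(s,x)-v(s',x')|\le C|x-x'|+C(1+|x|)\,|s-s'|^{1/2},
\]
where $C$ depends only on $T$ and on the Lipschitz and growth constants.

Mollify $f,\sigma,l$ in time. This preserves those constants. The mollified data converge in $L^1\big(0,T;C(\overline B_R\times U_1\times U_2)\big)$ for each $R$, and so the Hamiltonians converge as required in Lemma \ref{l:notions}. By the Arzel\`a--Ascoli theorem, a subsequence of the solutions converges locally uniformly. The limit satisfies the same estimate and is a viscosity solution by Lemma \ref{l:notions}.
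\end{proof}

\begin{cor}\label{c:lip}
Assume Hypotheses \ref{h:lip} and \ref{h:exist}.
\begin{enumerate}
\item Under Isaacs' condition, the game has a value, and one pair of Borel feedbacks is a saddle point at every $(t,x)$.
\item With or without Isaacs' condition, $V^\pm=v^\pm$. The infimum defining $V^+$ and the supremum defining $V^-$ are attained by feedbacks that do not depend on the initial position.
\end{enumerate}
\end{cor}

\begin{proof}
Item 1 follows from Proposition \ref{p:lip} and Theorem \ref{t:main}.

For item 2, let $\bp$ be the field of $v^+$ and use \eqref{fund} with $H=H^+$. If Player 2 uses $z_2^*(s,x,\bp(s,x))$, the integrand is nonpositive. Hence $J^+\le v^+$ against every $z_1$. Conversely, given $z_2$, let $z_1(s,x)$ be a Borel maximizer of $H_{CV}(s,x,\bp(s,x),\cdot\,,z_2(s,x))$. Some play follows $(z_1,z_2)$, and along it the integrand is nonnegative. Hence $J^+(t,x;z_1,z_2)\ge v^+(t,x)$. The proof for $V^-$ is symmetric.
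\end{proof}

\begin{rem}\label{r:ex}
\begin{enumerate}
\item An arbitrary selection of $\partial v$ cannot replace $\bp$. Take $d=1$, $\sigma=0$, $U_i=[-1,1]$, $f=2u_1+u_2$, $l=0$ and $g=|x|$. Then $H=|p|$ and $v=|x|+T-s$. Formula \eqref{chain} for $X\equiv0$ forces $|\bp(s,0)|=1$ for a.e.\ $s$. Symmetric mollification of $v$ would suggest the value $0$ instead, which allows $z_1(s,0)=0$. Against $u_2=0$, that feedback admits the play $y\equiv0$, whose payoff is $0<v(t,0)$ for $t<T$.
\item Some solvability assumption is needed in item 3 of Theorem \ref{t:main}. Take $d=1$, $\sigma=0$, $f=u_2\in\{-1,1\}$, $l=|x|$ and $g=0$. Then $v(t,0)=0$, but for $t<T$ every play from $(t,0)$ has a positive payoff. So no play from $(t,0)$ follows $z_2^\star$.
\end{enumerate}
\end{rem}

We close this section with a class of games that satisfy even the strong well-posedness assumption of \cite{CR}, although the controls never act in the range of $\sigma$. Let $r_n$ equal $1$ on the left half, and $-1$ on the right half, of each dyadic interval of length $2^{-n}$. Set $\varrho=\sum_{n\ge0}2^{-n/4}r_n$.

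\begin{prop}\label{p:ex}
Let $T=1$, $d=3$, $m=1$, $\sigma(s)=(1,\varrho(s),0)^\top$ and $f=(0,f_0,0)^\top$, with $f_0$ bounded and Borel. For every pair of Borel feedbacks and every initial position, the closed-loop equation has a pathwise unique strong solution.
\end{prop}

\begin{proof}
The third coordinate is constant. So we work in $\R^2$, with a bounded Borel drift $(0,b)^\top$.

An interval $[r,s]$ of length $\delta$ contains a dyadic interval of length $2^{-n}\ge\delta/4$. By orthogonality of the $r_i$ on the latter, $\min_c\int_r^s(\varrho-c)^2\ge2^{-3n/2}\ge(\delta/4)^{3/2}$. The covariance matrix of $\int_r^s\sigma\,dW$ thus has determinant at least $\delta(\delta/4)^{3/2}$ and trace at most $C\delta$. Its smallest eigenvalue is at least $\delta^{3/2}/C$. If $P_{r,s}$ denotes convolution with this Gaussian law, then $\|\partial_{x_2}P_{r,s}h\|_\infty\le C(s-r)^{-3/4}\|h\|_\infty$.

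By It\^o's formula, the marginals $\mu_s$ of any weak solution satisfy, for $h\in C_b^\infty$,
\begin{equation}\label{duh}
\mu_s(h)=\mu_t(P_{t,s}h)+\int_t^s\mu_r\big(b(r,\cdot)\,\partial_{x_2}P_{r,s}h\big)\,dr .
\end{equation}
The singular Gronwall lemma, applied to the total variation distance, shows that the initial law determines the marginals. This implies uniqueness in law \cite[Section 6.2]{SV}.

Splitting the integral in \eqref{duh} at $s-\delta$ gives, for $s\ge t+\delta$,
\[
|\mu_s(h)|\le C_\delta\|h\|_{L^1}+C\delta^{1/4}\|h\|_\infty,
\]
with constants that depend on $b$ only through $\|b\|_\infty$. Take smooth, uniformly bounded $b_n\to b$ a.e. The corresponding solutions are tight, and by this estimate their occupation measures are uniformly absolutely continuous. By the theorems of Egorov and Lusin we can pass to the limit in the martingale problem. This gives weak existence.

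Two solutions driven by the same $W$ have the same first coordinate, and their second coordinates differ by a Lipschitz path. Taking the maximum of the second coordinates therefore gives another solution. By uniqueness in law it coincides with both. So pathwise uniqueness holds, and the Yamada--Watanabe theorem concludes.
\end{proof}

Corollary \ref{c:lip} applies to all games of this class that satisfy Hypothesis \ref{h:lip}. Here $dy^2-\varrho\,dy^1=f_0\,ds$, so different constant drifts give mutually singular laws, and Girsanov's theorem is not available. The value need not be of class $C^{0,1}$: take $f_0,l$ independent of $x_3$ and $g=g_0(x_1,x_2)+|x_3|$.

\section{The case of control theory}\label{s4}

Suppose that there is a single minimizing player, with control set $U$, so that $H=\inf_{u\in U}H_{CV}$. Let $V(t,x)$ be the infimum of the payoffs of all plays from $(t,x)$. The controls are now arbitrary progressively measurable processes, and no assumption on closed-loop equations is needed.

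\begin{thm}\label{t:control}
Assume Hypotheses \ref{h:coef} and \ref{h:v}, and put
\[
\mathcal U(s,x)=\big\{u\in U:\ H_{CV}(s,x,\bp(s,x),u)=H(s,x,\bp(s,x))\big\}.
\]
\begin{enumerate}
\item Every play has a well-defined payoff in $]-\infty,\infty]$, and $v\le V$.
\item A play from $(t,x)$ has payoff $v(t,x)$ if and only if $u(s)\in\mathcal U(s,y(s))$ a.e. In that case the play is optimal and $V(t,x)=v(t,x)$.
\end{enumerate}
\end{thm}

\begin{proof}
The integrand in \eqref{fund} is nonnegative, and it vanishes exactly when $u(r)\in\mathcal U(r,y(r))$. Both items follow by taking expectations.
\end{proof}

If the data satisfy Hypothesis \ref{h:lip} and are jointly continuous, it is classical that $V$ itself satisfies Hypothesis \ref{h:v}; see \cite[Chapter 4]{YZ}. Taking $v=V$, item 2 becomes a necessary and sufficient condition for optimality. The single set-valued feedback $\mathcal U$ then describes all optimal controls, from all initial positions.

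\end{document}
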